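# Curved neural networks via tangent lines: an elementary proof of the mean-field solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Curved neural networks generate interactions of every order by deforming the Boltzmann weight of a pairwise network. Aguilera, Morales, Rosas and Shimazaki found, through formal saddle-point, path-integral and replica calculations, that a large curved network behaves like a flat one at a self-consistent temperature. Here we give an elementary proof, assuming that the base of the deformed exponential stays bounded and away from zero. For any fixed number of patterns and either sign of curvature, we obtain the normalising potential, the mean-field equations and the retrieval dynamics. For arbitrary energies, including those with extensively many patterns, a tangent line gives the limiting curved potential from the flat one. For positive curvature, this second result requires the flat potential to be differentiable at the effective inverse temperature. The curved replica-symmetric equations follow by one differentiation wherever the flat replica-symmetric formula holds; that formula remains a hypothesis.

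## Introduction

Interactions among three or more units can turn a gradual collective transition into an abrupt one [1], and can increase the storage capacity of associative memories [2]. Curved neural networks, introduced by Aguilera, Morales, Rosas and Shimazaki [3], produce such interactions with a single extra parameter, and have since been fitted to neural recordings [4]. The central result of Ref. [3] is their mean-field solution. It states that curvature enters the equations for the order parameters only through an effective inverse temperature $\beta'$, which depends on the network's own energy. Self-regulated annealing, explosive transitions and the shift of the retrieval region all follow from it.

Although the result is simple, its derivation is long. Ref. [3] uses Fourier representations of delta functions and complex saddle points for equilibrium, and a generating functional for the dynamics. Two separate replica calculations treat the saturated memory and the spin glass. These calculations are formal, and $\beta'$ has to be discovered again in each.

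Several earlier lines of work bear on this problem. Weights that depend nonlinearly on the energy have been studied as generalised canonical ensembles [5], and their correspondence with Gibbs weights at another temperature is a known idea [6, 7]. Memories with nonquadratic energies have been analysed by large deviations and by interpolation [8–10], and nonlinear functions of a spin-glass energy appear in Ref. [11]. General theorems also justify mean-field approximations [12, 13] and differential-equation limits of Markov chains [14].

Here we show that curved networks need none of this machinery. The starting point is that $\beta'$ is the slope of the log-weight as a function of minus the energy. Under a uniform version of the positivity assumption of Ref. [3], we give (i) a short, self-contained proof of the static and dynamical mean-field solution for finitely many patterns, (ii) a reduction of curved networks at any load to flat ones, subject to a differentiability condition when the curvature is positive, and (iii) proofs of explosive transitions in explicit ranges of negative curvature. Ref. [3] assumes replica symmetry in its equations near saturation. We recover those equations assuming only the flat replica-symmetric formula, which we do not prove.

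## Results

### Curved networks and their effective temperature

Consider states $x\in\{-1,1\}^N$ with energy $E(x)$, and write $u(x)=-E(x)/N$. Fix $\beta>0$ and $\gamma'\ne0$. With the scaling $\gamma=\gamma'/(N\beta)$ of Ref. [3], the curved network is the distribution

$$
p_\gamma(x)=e^{-\varphi_\gamma}[1-\gamma\beta E(x)]^{1/\gamma}=e^{Nf(u(x))-\varphi_\gamma},
\qquad f(u)=\frac{\beta}{\gamma'}\ln(1+\gamma'u), \tag{1}
$$

where $\varphi_\gamma$ is the normalising potential. We write $Z(A)=\sum_{x\in A}e^{Nf(u(x))}$ for the weight of a set of states. The effective inverse temperature is the slope $f'(u)=\beta/(1+\gamma'u)$.

Throughout, we assume that there is a compact interval $I$, independent of $N$, such that

$$
u(x)\in I\ \text{ for all }x\text{ and all large }N,\qquad 1+\gamma'u>0\ \text{ on }I. \tag{2}
$$

This is the positivity assumption of Ref. [3], made uniform in $N$. For $\gamma'<0$, a uniform margin is necessary for $\varphi_\gamma/N$ to remain bounded. For $\gamma'>0$, condition (2) is automatic for finitely many Hebbian patterns with positive coupling and no field.

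### Mean-field solution for finitely many patterns

Let $\xi_i\in\{-1,1\}^M$ list the entries of $M$ patterns at neuron $i$. The patterns are arbitrary and may be correlated. For $J\in\mathbb R$ and $H\in\mathbb R^M$, the energy and the vector of overlaps are

$$
E(x)=-\sum_i(H\cdot\xi_i)x_i-\frac JN\sum_{i<j}(\xi_i\cdot\xi_j)x_ix_j,
\qquad m(x)=\frac1N\sum_i\xi_ix_i .
$$

Hence $u(x)=U(m(x))-JM/(2N)$, where $U(m)=H\cdot m+\frac J2|m|^2$. On the convex set $K=m([-1,1]^N)$, define

$$
\beta'(m)=\frac{\beta}{1+\gamma'U(m)},\qquad y(m)=\beta'(m)(H+Jm),\qquad
T(m)=\frac1N\sum_i\xi_i\tanh\big(\xi_i\cdot y(m)\big), \tag{3}
$$

$$
\phi(m)=\frac{\beta}{\gamma'}\ln\frac{\beta}{\beta'(m)}-m\cdot y(m)+\frac1N\sum_i\ln2\cosh\big(\xi_i\cdot y(m)\big). \tag{4}
$$

**Theorem 1 (mean-field solution).** *Fix $M$ and assume (2). The following hold for either sign of $\gamma'$, with constants that do not depend on the patterns.*

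*(a) The normalising potential is*

$$
\varphi_\gamma=N\max\{\phi(m):m\in K,\ m=T(m)\}+O(\ln N).
$$

*(b) Suppose that the frequency of each vector of $\{-1,1\}^M$ among $\xi_1,\dots,\xi_N$ converges, and define $K$, $T$ and $\phi$ with the limiting frequencies. Under $p_\gamma$, the distance from $m(x)$ to the set of maximising solutions in (a) tends to zero in probability.*

*(c) Let $x^0,x^1,\dots$ be the Glauber dynamics, in which each step resamples a uniformly chosen neuron from its conditional law under $p_\gamma$. Let $\bar m(t)$ solve*

$$
\dot{\bar m}=-\bar m+T(\bar m),\qquad \bar m(0)=m(x^0). \tag{5}
$$

*Then $\mathbb E|m(x^k)-\bar m(k/N)|^2\le C_\tau/N$ for every initial state, every $\tau>0$ and all $k\le\tau N$.*

At $H=0$, these are Eqs. (11)–(14) of Ref. [3]. One misprint is corrected: Eq. (11) there has $\ln(\beta'/\beta)$, whereas $\ln(\beta/\beta')$ is needed to recover the Hopfield potential as $\gamma'\to0$.

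The equilibrium proof uses one bound in each direction (Supplementary Note 1). Independent neurons give a lower bound on $\varphi_\gamma$. Conversely, the states with a given overlap have no more entropy than independent neurons with the same means, and there are only polynomially many overlaps. The dynamics follows from the mean of a single update (Supplementary Note 2).

### Explosive transitions with one pattern

For $J>0$ and $H=0$, the model depends only on $\beta J$ and $\gamma'J$, so we set $J=1$ from now on. With one pattern, (2) holds for $\gamma'>-2$, and (5) becomes

$$
\dot m=-m+\tanh\frac{\beta m}{1+\gamma'm^2/2}. \tag{6}
$$

**Corollary 1.** *If $\gamma'\ge-2/3$, then (6) has a positive fixed point exactly when $\beta>1$. It is unique and grows continuously from zero. If $-2<\gamma'<-2/3$, there is $\beta_-\in(0,1)$ such that, for $\beta_-<\beta<1$, both $m=0$ and a positive fixed point are attracting, with one repelling fixed point between them.*

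The second case is the hysteresis of the explosive transition. The threshold agrees with the cubic expansion in Ref. [3]. The proof is in Supplementary Note 4.

### Networks with an extensive number of patterns

When $M$ is proportional to $N$, there are too many overlaps to count. We therefore compare the curved network directly with the flat one.

Let the energy be arbitrary, and restrict all sums and distributions to a nonempty set of states $\Omega_N$. This may be the whole cube or, for a metastable memory, a neighbourhood of a pattern. The flat potential and the flat distribution at inverse temperature $b$ are

$$
P_N(b)=\frac1N\ln\sum_{x\in\Omega_N}e^{Nbu(x)},\qquad \mu_b(x)=e^{N[bu(x)-P_N(b)]}.
$$

The tangent to $f$ with slope $b>0$ touches it at $u_b=(\beta/b-1)/\gamma'$. Its intercept is

$$
c(b)=f(u_b)-bu_b=\frac{\beta}{\gamma'}\ln\frac{\beta}{b}+\frac{b-\beta}{\gamma'},\qquad c'(b)=-u_b. \tag{7}
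$$

Suppose that $P_N(b)\to P(b)$ for every $b>0$. This always holds along a subsequence, because $P_N'\in I$ and $0\le P_N(0)\le\ln2$. Put $\psi=P+c$. We call $b$ *self-consistent* if $P$ is differentiable at $b$ and $\psi'(b)=0$, that is,

$$
b=\frac{\beta}{1+\gamma'P'(b)}. \tag{8}
$$

**Theorem 2 (reduction to the flat network).** *Assume (2) and $P_N\to P$.*

*(a) Let $b$ be self-consistent, and let $W_N=\{x:|u(x)-u_b|\le\delta_N\}$, where $\delta_N\to0$ slowly enough. Then*

$$
\mu_b(W_N)\to1,\qquad \frac1N\ln Z(W_N)\to\psi(b),\qquad
p_\gamma(x\mid W_N)=e^{o(N)}\mu_b(x)\ \text{ uniformly on }W_N .
$$

*(b) If $\gamma'<0$, then $\varphi_\gamma/N\to\max_{b>0}\psi(b)$, and every maximiser is self-consistent.*

*(c) If $\gamma'>0$, then $\psi$ has a unique minimiser $b$. If $P$ is differentiable there, then $b$ is self-consistent and $\varphi_\gamma/N\to\psi(b)$.*

*(d) If $b$ is the only maximiser in (b), or the self-consistent minimiser in (c), then also $p_\gamma(W_N)\to1$.*

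Thus each solution of (8) identifies a branch of the curved network with the flat network at $\beta'=b$. Any order parameter that concentrates exponentially fast under $\mu_b$ has the same value on that branch. This includes overlaps between independent copies.

The proof rests on the fact that $f$ lies above its tangents for $\gamma'<0$ and below them for $\gamma'>0$ (Supplementary Note 3). That note also shows that differentiability cannot be dropped from (c) for general energies.

**The replica-symmetric equations.** Take independent uniform patterns with $M/N\to\alpha>0$ and $H=0$. Let $z$ be a standard Gaussian, and write $D=1-b(1-q)>0$ and $Y=b(m+\sqrt{\alpha r}\,z)$, where $m$ is now the overlap with one pattern. The flat replica-symmetric potential of Amit, Gutfreund and Sompolinsky [15] is

$$
\mathcal P=-\frac b2(m^2+\alpha)-\frac\alpha2\Big(\ln D-\frac{bq}{D}\Big)-\frac\alpha2b^2r(1-q)+\mathbb E\ln2\cosh Y. \tag{9}
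$$

It is evaluated at a solution of its stationarity equations,

$$
m=\mathbb E\tanh Y,\qquad q=\mathbb E\tanh^2Y,\qquad r=q/D^2. \tag{10}
$$

**Corollary 2.** *In the setting of Theorem 2, suppose that $P=\mathcal P$ on an open interval of $b$, along a differentiable branch of solutions of (10). Put $R=(b^{-1}-1+2q)/D^2$. On that interval, $b$ is self-consistent exactly when*

$$
b=\frac{\beta}{1+\frac{\gamma'}2\big[m^2+\alpha\big(b(R-qr)-1\big)\big]}, \tag{11}
$$

*and the potential per neuron of the corresponding curved branch is*

$$
\psi(b)=\frac{\beta}{\gamma'}\ln\frac\beta b-bm^2-\frac\alpha2b^2(r+R-2qr)-\frac\alpha2\big(\ln D-b\sqrt{rq}\big)+\mathbb E\ln2\cosh Y. \tag{12}
$$

Equations (10)–(12) are Eqs. (20)–(24) of Ref. [3], with $b=\beta'$. They follow by differentiating (9) once (Supplementary Note 4).

The same calculation gives $P'(b)\ge m^2/2$. A flat retrieval solution at $b$ reappears at $\beta=b(1+\gamma'P'(b))$, which is therefore a higher temperature when $\gamma'<0$ and a lower one when $\gamma'>0$. This is the mechanism behind the change of capacity at fixed temperature found in Ref. [3].

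Moreover, since $\psi=P+c$, the expression $\mathcal P+c$ is exact for a curved branch if and only if $\mathcal P$ is exact for the flat network at $\beta'$. This is the counterpart of the stability calculation in Ref. [3], which finds the flat de Almeida–Thouless line at a rescaled temperature. We do not locate the flat line itself.

**Without replica symmetry.** On the whole cube, the flat potential of this model converges almost surely for all $b$ and $\alpha$ [16, Theorem 2.3], and the limit has an explicit variational formula [17, Theorem 1.1]. Those papers retain the diagonal of the energy, which adds $\alpha b/2$ to $P$.

The largest eigenvalue of $N^{-1}\sum_i\xi_i\xi_i^{\mathsf T}$ tends almost surely to $(1+\sqrt\alpha)^2$ [18]. It bounds $|m(x)|^2$, so $-\alpha/2-o(1)\le u(x)\le\frac12+\sqrt\alpha+o(1)$. Hence Theorem 2 applies almost surely whenever

$$
-\frac{2}{1+2\sqrt\alpha}<\gamma'<\frac2\alpha .
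$$

For negative curvature in this range, it determines the curved potential at every temperature.

### Explosive spin glasses

The curved Sherrington–Kirkpatrick model has $u(x)=N^{-3/2}\sum_{i<j}g_{ij}x_ix_j$, with independent standard Gaussians $g_{ij}$. We use three known facts about the flat model: $P_N$ converges almost surely to a deterministic $P$ [19], this limit is differentiable [20, 21], and $P(b)=\ln2+b^2/4$ for $b\le1$ [22].

**Corollary 3.** *Let $0<|\gamma'|<(\ln2)^{-1/2}=1.201\ldots$ Almost surely, $\varphi_\gamma/N$ converges to $\max\psi$ if $\gamma'<0$, and to $\min\psi$ if $\gamma'>0$. If also $\gamma'<-1$, the transition is of first order in the following sense. At some $\beta$, the function $\psi$ has maximisers $b_-\le1/|\gamma'|$ and $b_+\ge1$, and the limiting potential is not differentiable in $\beta$.*

This range includes the value $\gamma'=-1.2$ studied in Ref. [3]. The proof does not assume replica symmetry (Supplementary Note 4).

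### Comparison with other derivations

Supplementary Notes 1 and 2 replace the saddle-point and path-integral calculations of Ref. [3]. Supplementary Note 3 removes the need to repeat either replica calculation in the presence of curvature.

The shortest other rigorous route that we know to Theorem 1 starts from a large deviation principle for the overlaps. It then applies Varadhan's lemma, as in Ref. [5], uses convex duality to extract (3) and (4), and invokes Kurtz's theorem [14] for the dynamics. The proofs of Theorems 1 and 2 below use only calculus, the inequalities of Jensen and Markov, and subadditivity of entropy. Results on flat disordered systems enter only in the applications.

The individual devices are classical. The lower bound in Note 1 is the Gibbs variational inequality. Bounding the size of a set by the entropy of its mean is standard in information theory [23], and is a simple case of the entropy approach to mean-field bounds in Ref. [13]. Note 2 is the usual error estimate for a noisy Euler scheme. For $\gamma'<0$, the tangent envelope is the large-$N$ form of the representation of Tsallis weights as mixtures over temperatures [24]. Our contribution is to show that these devices suffice.

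## Discussion

The same effective temperature appears in the statics, the dynamics and the disordered phases of curved networks for one reason. In each case the relevant states have nearly equal energy per neuron, so only the slope of $f$ matters.

The reduction also shows what curvature cannot do. Since $f$ is increasing, it preserves the local minima of the energy. Equations (10) are those of the flat network, so curvature creates no retrieval solution at a load where the flat equations have none at any temperature.

Two questions remain outside our results. One is the exact region in which the flat replica-symmetric formula holds. The other concerns positive curvature at extensive load, when the minimiser of $\psi$ falls on a first-order transition of the flat network. Theorem 2 can then be applied to each phase separately through the choice of $\Omega_N$, but this requires knowing the restricted flat potentials.

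---

# Supplementary Information

## Supplementary Note 1: Equilibrium with finitely many patterns

Here we prove Theorem 1(a) and (b). For $s\in[-1,1]^N$, let $\nu_s$ be the law of independent neurons with means $s_i$, and let $\mathbb E_s$ denote its expectation. Then

$$
\mathbb E_s\,m(x)=m(s),\qquad \mathbb E_s|m(x)-m(s)|^2\le M/N. \tag{S1}
$$

In particular, $U(m(s))=\mathbb E_su(x)+O(1/N)$. After enlarging $I$ slightly, we therefore have $U(K)\subset I$ for large $N$. The function $G=f\circ U$ then has uniformly bounded first and second derivatives on $K$, and

$$
G(m)=\frac\beta{\gamma'}\ln\frac{\beta}{\beta'(m)},\qquad \nabla G(m)=y(m),\qquad Nf(u(x))=NG(m(x))+O(1).
$$

Let $h(t)$ be the entropy of a $\pm1$ variable with mean $t$. It satisfies $h'=-\operatorname{artanh}$ and $h(\tanh a)=\ln2\cosh a-a\tanh a$. Define

$$
\Phi(s)=G(m(s))+\frac1N\sum_ih(s_i).
$$

### The mean-field equations

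We have $N\partial_i\Phi=\xi_i\cdot y(m(s))-\operatorname{artanh}s_i$, which tends to $\mp\infty$ as $s_i\to\pm1$. Every maximiser of $\Phi$ is therefore interior, and satisfies

$$
s_i=\tanh\big(\xi_i\cdot y(m)\big),\qquad m=m(s). \tag{S2}
$$

These relations imply $m=T(m)$. Conversely, every solution of $m=T(m)$ defines an $s$ satisfying (S2). For such $s$, the formula for $h(\tanh a)$ gives $\Phi(s)=\phi(m)$. Hence

$$
\max\Phi=\max\{\phi(m):m=T(m)\}.
$$

### Lower bound

Let $s$ maximise $\Phi$. By Jensen's inequality,

$$
\varphi_\gamma=\ln\mathbb E_s\frac{e^{Nf(u(x))}}{\nu_s(x)}
\ge N\,\mathbb E_sG(m(x))+\sum_ih(s_i)-O(1)\ge N\max\Phi-O(1). \tag{S3}
$$

For the last step, expand $G$ about $m(s)$. By (S1), the linear term has mean zero and the remainder has mean $O(1/N)$.

### Upper bound

Let $A=\{x:m(x)=m\}$ be nonempty, and let $s$ be the average of its elements. By linearity, $m(s)=m$. The uniform law on $A$ has entropy $\ln|A|$, and its marginals have entropies $h(s_i)$. Subadditivity of entropy gives $\ln|A|\le\sum_ih(s_i)$, so

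$$
\ln Z(A)=NG(m)+\ln|A|+O(1)\le N\Phi(s)+O(1). \tag{S4}
$$

There are at most $(N+1)^M$ such sets. Thus $\varphi_\gamma\le N\max\Phi+M\ln(N+1)+O(1)$, which proves (a). ∎

### Concentration of the overlaps

Overlap values of probability below $N^{-M-1}$ have total probability $O(1/N)$. Take any sequence of the remaining values. By (S3) and (S4), the averages $s$ of their level sets satisfy $\Phi(s)\ge\max\Phi-o(1)$.

Each level set is invariant under exchanging neurons with equal $\xi_i$. So $s_i=\sigma(\xi_i)$ for some $\sigma$ in the fixed cube $[-1,1]^{2^M}$. If $\pi_N(\xi)$ denotes the frequency of $\xi$, then

$$
m(s)=\sum_\xi\pi_N(\xi)\,\xi\,\sigma(\xi),\qquad
\Phi(s)=G(m(s))+\sum_\xi\pi_N(\xi)\,h(\sigma(\xi)).
$$

Both expressions converge uniformly in $\sigma$, so every limit point of our sequence of $\sigma$ maximises the limiting $\Phi$. The argument around (S2) applies unchanged to that function, ignoring vectors $\xi$ of frequency zero. Every limit point of the overlaps is therefore a maximising solution, which proves (b). ∎

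## Supplementary Note 2: Glauber dynamics

Here we prove Theorem 1(c). The map $T$ sends the convex set $K$ into itself and is Lipschitz, uniformly in $N$. Picard iteration of

$$
\bar m(t)=e^{-t}\bar m(0)+\int_0^te^{t'-t}\,T(\bar m(t'))\,dt'
$$

therefore gives a unique solution of (5) in $K$. Write $V(m)=T(m)-m$.

### One update

Let $x^\pm$ be the state $x$ with neuron $i$ set to $\pm1$. Then

$$
\tfrac N2\big[u(x^+)-u(x^-)\big]=\xi_i\cdot(H+Jm(x))-JMx_i/N,
\qquad u(x^\pm)=U(m(x))+O(1/N).
$$

By the mean value theorem for $f$, the resampled neuron has mean

$$
\tanh\Big(\tfrac N2\big[f(u(x^+))-f(u(x^-))\big]\Big)=\tanh\big(\xi_i\cdot y(m(x))\big)+O(1/N).
$$

Writing $m_k=m(x^k)$ and averaging over $i$, we obtain

$$
\mathbb E[m_{k+1}-m_k\mid x^k]=V(m_k)/N+O(N^{-2}).
$$

### Accumulated error

The points $\bar m_k=\bar m(k/N)$ satisfy $\bar m_{k+1}-\bar m_k=V(\bar m_k)/N+O(N^{-2})$. The error $e_k=m_k-\bar m_k$ is bounded and changes by $O(1/N)$ in each step. Expanding its square gives

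$$
\mathbb E|e_{k+1}|^2=\mathbb E|e_k|^2+\frac2N\,\mathbb E\big[e_k\cdot\big(V(m_k)-V(\bar m_k)\big)\big]+O(N^{-2})
\le\Big(1+\frac CN\Big)\mathbb E|e_k|^2+\frac C{N^2}.
$$

Since $e_0=0$, it follows that $\mathbb E|e_k|^2\le(e^{Ck/N}-1)/N$. ∎

## Supplementary Note 3: Reduction to the flat network

Here we prove Theorem 2. Let $\rho_b(u)=f(u)-bu-c(b)$ be the gap between $f$ and its tangent of slope $b$. By definition,

$$
e^{Nf(u(x))}=\mu_b(x)\,\exp\Big(N\big[P_N(b)+c(b)+\rho_b(u(x))\big]\Big). \tag{S5}
$$

Since $f''=-\beta\gamma'/(1+\gamma'u)^2$, we have $\rho_b\ge0$ for $\gamma'<0$ and $\rho_b\le0$ for $\gamma'>0$. Also, $|\rho_b(u)|\le C(u-u_b)^2$ whenever $u,u_b\in I$.

Each $P_N$ is convex with slopes in $I$. The same is therefore true of $P$, and the convergence is uniform on compact sets.

### Self-consistent branches

Let $P'(b)=u_b$ and $\delta>0$. For $0<\varepsilon<b$, Markov's inequality gives

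$$
\mu_b\big(\pm(u-u_b)>\delta\big)\le\exp\Big(N\big[P_N(b\pm\varepsilon)-P_N(b)\mp\varepsilon u_b-\varepsilon\delta\big]\Big). \tag{S6}
$$

The square bracket converges to $o(\varepsilon)-\varepsilon\delta$, which is negative for small $\varepsilon$. These probabilities are thus exponentially small, and $\mu_b(W_N)\to1$ if $\delta_N\to0$ slowly enough.

On $W_N$, (S5) reads $e^{Nf(u(x))}=\mu_b(x)e^{N\psi(b)+o(N)}$. Summing over $W_N$ and normalising proves (a).

### Negative curvature

Summing (S5) with $\rho_b\ge0$ gives $\liminf\varphi_\gamma/N\ge\psi(b)$ for every $b>0$.

For the reverse bound, cut $I$ into $N$ equal intervals. On an interval $L$ with midpoint $v$, use (S5) with $b=f'(v)$. There $\rho_b=O(N^{-2})$, so

$$
Z(\{u\in L\})\le e^{N\psi(f'(v))+o(N)}, \tag{S7}
$$

uniformly in $L$. Adding the $N$ bounds gives $\limsup\varphi_\gamma/N\le\max_{f'(I)}\psi$. Hence $\psi$ attains its supremum over $b>0$, and this is the limit.

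At a maximiser, the one-sided derivatives satisfy $P'(b+)\le u_b\le P'(b-)$. Convexity of $P$ forces equality, which proves (b).

### Positive curvature

Now $c''>0$, so $\psi$ is strictly convex. Its one-sided derivatives are $P'(b\pm)-u_b$, where $u_b$ decreases from $+\infty$ to $-1/\gamma'<\min I$. They change sign, so $\psi$ has a unique minimiser $b$. If $P$ is differentiable there, then $\psi'(b)=0$.

Summing (S5) with $\rho_b\le0$ gives $\limsup\varphi_\gamma/N\le\psi(b)$. Part (a) gives the matching lower bound, which proves (c).

### Concentration of the energy

For (d), it suffices to show that $p_\gamma(|u-u_b|>\delta)\to0$ for each fixed $\delta>0$.

If $\gamma'>0$, then (S5) and (c) give $p_\gamma\le e^{o(N)}\mu_b$, and (S6) applies.

If $\gamma'<0$, uniqueness of the maximiser gives $\eta>0$ such that $\psi(f'(v))\le\psi(b)-\eta$ for all $v\in I$ with $|v-u_b|\ge\delta/2$. By (S7) and (b), the intervals with such midpoints have total probability at most $e^{-N\eta+o(N)}$. For large $N$, they cover the event in question. ∎

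### Why differentiability is needed

Let $u=1$ at one state and $u=0$ elsewhere, so that $P(b)=\max(\ln2,b)$. Take $\gamma'>0$ and choose $\beta$ with $f(1)=\ln2$. Then $\varphi_\gamma/N\to\ln2$. However, strict concavity of $f$ gives, for every $b$,

$$
\psi(b)\ge\tfrac12\ln2+\tfrac b2+c(b)\ge\tfrac12\ln2+f(\tfrac12)>\ln2 .
$$

## Supplementary Note 4: Phase transitions and replica-symmetric equations

### One pattern: proof of Corollary 1

For $0<m<1$, the right side of (6) has the sign of $\beta-B(m)$, where

$$
B(m)=\Big(1+\frac{\gamma'm^2}2\Big)\frac{\operatorname{artanh}m}{m}=1+\sum_{k\ge1}a_km^{2k},
\qquad a_k=\frac{1}{4k-2}\Big(\gamma'+\frac{4k-2}{2k+1}\Big).
$$

The function $B$ is positive and tends to infinity as $m\to1$. The fraction $(4k-2)/(2k+1)$ increases from $2/3$ to $2$.

If $\gamma'\ge-2/3$, all $a_k$ are nonnegative, and $B$ increases strictly from $1$. This proves the first claim.

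If $-2<\gamma'<-2/3$, there is $k_0\ge2$ such that $a_k<0$ exactly for $k<k_0$. Every term in the series for $B'(m)/m^{2k_0-1}$ is then nondecreasing, and the first increases strictly from $-\infty$. So $B$ falls from $1$ to a minimum $\beta_-$ and then rises. For $\beta_-<\beta<1$, the sign of $\dot m$ on $(0,1)$ is successively negative, positive and negative. Since (6) is odd in $m$, this proves the second claim. ∎

### Near saturation: proof of Corollary 2

By stationarity, $P'(b)$ is the partial derivative of (9) in $b$. Gaussian integration by parts and (10) give

$$
\partial_b\,\mathbb E\ln2\cosh Y=m^2+\alpha br(1-q).
$$

Differentiating the remaining terms, we obtain

$$
P'(b)=\frac{m^2}2+\frac\alpha2\Big(\frac{1-b(1-q)^2}{D^2}-1\Big)=\frac12\Big[m^2+\alpha\big(b(R-qr)-1\big)\Big]. \tag{S8}
$$

Substituting into (8) gives (11). At a self-consistent $b$, (7) gives

$$
\psi(b)=\frac\beta{\gamma'}\ln\frac\beta b+P(b)-bP'(b).
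$$

Inserting (9) and (S8), with $q/D=\sqrt{rq}$, gives (12). ∎

Since $0<D\le1$, we have $1-b(1-q)^2\ge D\ge D^2$. Hence (S8) also gives $P'(b)\ge m^2/2$.

The same step applies wherever the flat Sherrington–Kirkpatrick potential equals $\frac{b^2}4(1-q)^2+\mathbb E\ln2\cosh(b\sqrt q\,z)$ along a differentiable branch of $q=\mathbb E\tanh^2(b\sqrt q\,z)$. There $P'(b)=\frac b2(1-q^2)$, and (8) becomes Eq. (27) of Ref. [3].

### Spin glass: proof of Corollary 3

Each $u(x)$ is a centred Gaussian of variance at most $1/(2N)$, so $\Pr(\max_x|u(x)|>t)\le2^{N+1}e^{-Nt^2}$. Choose $\sqrt{\ln2}<t<1/|\gamma'|$. By the Borel–Cantelli lemma, (2) holds almost surely with $I=[-t,t]$. Theorem 2 then gives the two limits.

Now let $\gamma'<-1$. At a self-consistent $b<1$ we have $\beta=b(1+\gamma'b/2)$, and therefore

$$
\psi''(b)=\frac12+\frac{\beta}{\gamma'b^2}=1-\frac1{|\gamma'|b}.
$$

This is positive for $b>1/|\gamma'|$. So no maximiser lies in $(1/|\gamma'|,1)$, whatever the value of $\beta$.

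By (8), all maximisers lie between two fixed positive multiples of $\beta$. Consider the set of $\beta$ for which some maximiser is at most $1/|\gamma'|$, and the set for which some maximiser is at least $1$. The first contains all small $\beta$, and the second contains all large $\beta$. Both are closed in $(0,\infty)$, because $\psi$ is jointly continuous in $(b,\beta)$. They cover this connected interval, so they intersect.

At a common point there are maximisers $b_-\le1/|\gamma'|$ and $b_+\ge1$. The slopes $\partial_\beta\psi(b_\pm)=\gamma'^{-1}\ln(\beta/b_\pm)$ differ. Thus $\max_b\psi$ is touched from below by two smooth functions of $\beta$ with different slopes, and is not differentiable there. ∎
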